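\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lemma}[thm]{LEMMA}
\theoremstyle{remark}
\newtheorem{remark}[thm]{REMARK}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\ha}{\mathcal{H}}
\newcommand{\vv}{\mathcal{V}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{1_{\{#1\}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Q-learning without discounting for stopping and storage problems driven by an ergodic Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The owner of a project, or of a stock of a natural resource, observes an uncontrolled stationary ergodic Markov chain with unknown law and decides when to sell and, possibly, when to buy. The interest rate is non-negative, depends on the state and may vanish identically. For optimal stopping the standard learning method is the Q-learning algorithm of Tsitsiklis and Van Roy, whose theory rests on discounting. We study this algorithm and an extension of it to a one-dimensional stock of capacity $K$ with concave rewards. For square-integrable data, any linear approximation space and steps of order $1/n$, we prove almost sure convergence to a compact set of equilibria, which is a single point in the case of stopping. It suffices that the interest rate is not identically zero, or that purchases are allowed, or that the running reward has a negative mean. The last condition is the feasibility condition of Palczewski and Stettner, and it cannot be dropped. No rate of mixing is assumed.

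Suppose that the optimal marginal values lie within mean square distance $\ve$ of the approximation space. With purchases and no discounting, the learnt strategy is then within $2\sqrt K\ve$ of the optimal long-run average reward. Without purchases, its loss of total reward is of order $\sqrt K\ve$ times an expected time to the final sale, outside a set of initial states whose measure we bound. For bounded basis functions we also prove finite-sample bounds, for average reward and for stopping, in which neither a discount factor nor a mixing time appears.
\end{abstract}

\section{Introduction}

Perpetual stopping problems are the usual model for the sale of a business, the closure of a mine or the exercise of a real option. In discrete time they read
\begin{equation}\label{eqn:stop}
w(x)=\sup_\tau \ee^x\Big\{\sum_{n<\tau}B_nf_n+B_\tau\, g(X_\tau)\Big\},\qquad B_n=\beta_0\beta_1\cdots\beta_{n-1},\quad B_0=1.
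\end{equation}
The Markov chain $(X_n)$ describes prices and other economic factors. The variables $f_n$ and $\beta_n$ are the profit and the discount factor of period $n$, and $g$ is the sale price. Palczewski and Stettner \cite{PS14}, see also \cite{PS17}, showed that the interest rate may be allowed to vanish if the running profit has a negative mean under the invariant measure. They worked with Feller processes in continuous time, under a bound on the speed of convergence or a large deviations estimate, and derived a variational inequality for $w$. To solve this inequality one has to know the law of the process, and the dimension has to be small.

Otherwise the standard tool is the Q-learning algorithm of Tsitsiklis and Van Roy \cite{TVR}. It fits a linear combination of basis functions to the continuation value along one observed trajectory. For a constant discount factor $\beta<1$, and under mixing and moment conditions, it converges. The resulting stopping rule loses at most $2\ve/\big((1-\beta)\sqrt{1-\beta^2}\big)$ on average, where $\ve$ is the error of the best approximation. Van Roy \cite{VR} improved this to the order $\ve/(1-\beta)$. The finite-time bounds of Bhandari, Russo and Singal \cite{BRS} involve powers of $1/(1-\beta)$ and, for a single trajectory, a mixing time. Faster variants are studied in \cite{Zap}. All these guarantees are lost as the interest rate tends to zero.

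Less is known without discounting. There are results for stopping problems in which the projected Bellman operator remains a contraction \cite{BY}, for change detection under additional assumptions on the training process \cite{CM}, for the evaluation of a fixed policy \cite{TVRa}, and for algorithms which keep a separate value for each state \cite{WYS} (see also \cite{DM}). For general control problems, Q-learning with linear approximation may diverge even with discounting \cite{Baird}. Positive results there restrict the way in which the data are collected \cite{MMR,Meyn}.

In this paper we show that the sign condition of \cite{PS14} can replace discounting in the theory of Q-learning, and that no rate of mixing is needed. The method is not limited to stopping. It covers the following model of a natural resource, including its long-run average version.

A store holds between $0$ and $K$ units. In one period at most $s\ge1$ units can be sold and at most $b\ge0$ units can be bought. We call a vector \emph{ordered} if its coordinates are non-increasing, and we write $q^{[l]}=q^1+\dots+q^l$. Prices form an ordered vector $g=(g^{1-b},\dots,g^s)$: one receives $g^j$ for the $j$-th unit sold and pays $g^{1-j}$ for the $j$-th unit bought. The proceeds $G(g,m)$ of a net sale of $m\in\{-b,\dots,s\}$ units are therefore given by $G(g,0)=0$ and $G(g,m)-G(g,m-1)=g^m$. The $i$-th unit held during period $n$ earns $f^i_n$.

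A \emph{strategy} chooses at time $n$, as a function of $X_0,\dots,X_n$, a new level $l_n\in\{0,\dots,K\}$ with $-b\le k_n-l_n\le s$. Here $k_0=k$ is the initial stock and $k_{n+1}=l_n$. The reward of period $n$ is
\[
Y_n=G(g_n,k_n-l_n)+f_n^{[l_n]}.
\]
The case $K=s=1$, $b=0$ is problem \eqref{eqn:stop}; we call it the \emph{stopping case}. Larger $K$ with $b=0$ describes the extraction of a finite reserve. With $b\ge1$ one obtains gas storage and, for $K=1$, the repeated opening and closing of a mine.

The following assumptions are in force throughout.
\begin{description}
\item[(A1)] $(X_n)$ is a Markov chain on a measurable space $E$, not affected by the decisions, with an invariant probability measure $\mu$. Under $\prob=\prob^\mu$ it is an ergodic stationary sequence.
\item[(A2)] $\beta_n=\beta(X_n,X_{n+1})\in(0,1]$. The vectors $f_n=f(X_n,X_{n+1})\in\er^K$ and $g_n=g(X_n)\in\er^{b+s}$ are ordered and square-integrable.
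\item[(A3)] $\Phi:E\to\er^{K\times p}$ has linearly independent columns in $\ha=L^2(\mu;\er^K)$. Their span is $\vv$, and $\Phi_n=\Phi(X_n)$.
\end{description}
Assumption (A1) permits periodic and deterministic dynamics. It covers any stationary ergodic sequence, if its whole past is taken as the state. The ordering in (A2) says that rewards are concave in the quantities held and sold. We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for mean square norms and scalar products.

For $q\in\er^K$, arrange the coordinates of $g$ and $q$ in a single non-increasing list, and delete its $b$ largest and $s$ smallest entries. Denote the remaining vector by $\Gamma(g,q)\in\er^K$. Our algorithm learns the marginal values of the $K$ units:
\begin{equation}\label{eqn:alg}
\theta_{n+1}=\theta_n+\gamma_nH_n(\theta_n),\qquad
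H_n(\theta)=\Phi_n^{T}\big(f_n+\beta_n\Gamma(g_{n+1},\Phi_{n+1}\theta)-\Phi_n\theta\big).
\end{equation}
It uses the observations $\Phi_n,f_n,g_n,\beta_n$ and nothing else. In the stopping case $\Gamma(g,q)=\max(g,q)$, and \eqref{eqn:alg} is the algorithm of \cite{TVR}. Define on $\ha$ the Bellman operator $F$ and the residual $R$, and let $\Theta$ be the set of \emph{equilibria}:
\[
Fq(x)=\ee^x\big\{f_0+\beta_0\Gamma(g_1,q(X_1))\big\},\qquad Rq=q-Fq,\qquad \Theta=\{\theta\in\er^p:\ R(\Phi\theta)\perp\vv\}.
\]
A level $l$ is \emph{greedy} for $q\in\er^K$ if it is the smallest maximiser of $G(g,k-l)+(q^\downarrow)^{[l]}$, where $q^\downarrow$ is the ordered rearrangement of $q$. The greedy strategy for $\theta$ uses $q=\Phi_n\theta$ at time $n$.

When $b=0$, let $\tau=\inf\{n:l_n=0\}$ be the time of the final sale under a strategy $\pi$, and put
\[
J(\pi)=\ee^x\Big\{\sum_{n\le\tau}B_nY_n\Big\},\qquad T(\pi)=\ee^x\Big\{\sum_{n<\tau}B_n\Big\}.
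\]
We call $\pi$ \emph{admissible} if $T(\pi)<\infty$. For $\mu$-almost every $x$, the series in $J$ then converges absolutely (Subsection \ref{subsec:total}). With the supremum taken over admissible strategies, let
\[
w_\delta(x,k)=\sup_\pi\big(J(\pi)+\delta T(\pi)\big),\qquad w=w_0,\qquad M_\delta=\frac{w_\delta-w}{\delta}\quad(\delta>0).
\]
The function $M_\delta$ is the effective horizon of the problem. It is at least the duration $T$ of any optimal strategy, and at most that of any strategy which is optimal with a subsidy $\delta$ per period. For a constant $\beta<1$ it is at most $1/(1-\beta)$. It is a sharper form of the bound on the expected stopping time in \cite{PS14}. Put $\delta_0=\infty$ if $\prob\{\beta_0<1\}>0$, and $\delta_0=-\ee f^1_0$ otherwise.

Our results rely on the condition
\begin{description}
\item[(W)] $\prob\{\beta_0<1\}>0$, \ or \ $b\ge1$, \ or \ $\ee f_0^1<0$.
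\end{description}
The error bounds also involve the optimal marginal values $q^*\in\ha$, which solve $q^*=Fq^*$. For $b\ge1$ a solution always exists (Lemma \ref{lem:q_storage}), and any one may be used. For $b=0$ we assume in the error bounds that the functions $w(\cdot,k)$ are square-integrable, and take $q^*$ from Lemma \ref{lem:q_total}. Let $\ve=\dist(q^*,\vv)$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and (W).
\begin{itemize}
\item[i)] Let $\gamma_n=a/(n+n_0)$ with $a,n_0>0$. The set $\Theta$ is non-empty and compact, and $\dist(\theta_n,\Theta)\to0$ a.s.\ for every $\theta_0$. In the stopping case, and whenever $\prob\{\beta_0<1\}>0$, the set $\Theta$ is a single point.
\item[ii)] If $b\ge1$ and $\beta\equiv1$, the greedy strategy for any $\theta\in\Theta$ loses at most $2\sqrt K\ve$ of long-run average expected reward against any other strategy.
\item[iii)] Let $b=0$, let $w$ be square-integrable, and let $0<2\lambda\le\delta<\delta_0$. Then $M_\delta$ is finite $\mu$-a.e. For any $\theta\in\Theta$ the greedy strategy $\hat\pi$ is admissible and satisfies
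\[
w(x,k)-J(\hat\pi)\le4\lambda M_\delta(x,k)
\]
for all $x$ outside a set of $\mu$-measure at most $4K\ve^2/\lambda^2$.
\item[iv)] Let $|\Phi|\le1$, $\theta_0=0$ and $\gamma_n=1/(6\sqrt N)$, and let decisions be greedy for the current iterate. Replace $2\ve$ by $16(\ve+SN^{-1/4})$, where $S=\|f_0\|+\|g\|+|\bar\theta|$ and $\Phi\bar\theta$ is the projection of $q^*$ on $\vv$. Then ii) holds for the average over the first $N$ periods. In the stopping case, iii) holds for a project started at a uniformly distributed time $m<N$ and sold at time $N$ at the latest.
\end{itemize}
If (W) fails and $\vv$ contains the constant function $(1,0,\dots,0)$, then $\Theta$ is empty or unbounded.
\end{thm}

For instance, for stopping with $\ve\le\delta/40$, part iii) gives a loss of at most $80\,\ve M_\delta(x)$ for $99\%$ of initial states. Section \ref{sec:examples} shows that the order $\ve M_\delta$ is attained, that the exceptional set cannot be removed, and that negative interest rates cannot be allowed in i). We know of no earlier convergence theorem for Q-learning with arbitrary basis functions which covers either problem \eqref{eqn:stop} with $\beta\equiv1$ or average reward storage.

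Part i) and the final assertion are Theorems \ref{thm:conv} and \ref{thm:nec}. Parts ii) and iii) follow by inserting Lemma \ref{lem:backward} into Theorems \ref{thm:average} and \ref{thm:total}. Part iv) is stated in full in Theorem \ref{thm:finite}.

The main obstacle in i) is the boundedness of the iterates. Without discounting, the mean field rescaled at infinity can vanish on a half-line, so the criterion of Borkar and Meyn \cite{BM} does not apply. The restoring force is then bounded, while the noise grows linearly with $\theta$. We overcome this with a pathwise inequality whose quadratic terms telescope. Several ingredients are borrowed. The role of the sign condition is analogous to that in semi-coercive variational inequalities \cite{LS}. Telescoping along a trajectory was used for linear temporal differences by Schapire and Warmuth \cite{SW}. Marginal values of a stock are learnt, state by state, in \cite{NP}. The averaging step is the ODE method \cite{KC}, and Lemma \ref{lem:hopf} is the stopping form of Hopf's maximal lemma \cite{Garsia,Neveu}.

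The paper is organised as follows. Section \ref{sec:marginal} describes the Bellman operator. Convergence is proved in Section \ref{sec:conv}. Section \ref{sec:greedy} bounds the loss of greedy strategies, and Section \ref{sec:finite} treats a finite number of observations. Section \ref{sec:examples} contains examples.

\section{Marginal values}\label{sec:marginal}

We shall often use the following consequence of (A1):
\begin{equation}\label{eqn:erg}
\text{if $\varphi(X_0)\le\varphi(X_1)$ a.s., then $\varphi$ is $\mu$-a.e.\ constant.}
\end{equation}
Indeed, both sides have the same law, so they are equal a.s.\ and $\varphi(X_0)$ is shift invariant.

For an ordered $q\in\er^K$ put
\[
U(g,q,k)=\max\big\{G(g,k-l)+q^{[l]}:\ 0\le l\le K,\ -b\le k-l\le s\big\}.
\]
The first lemma explains the definition of $\Gamma$. It also shows that one step of dynamic programming does not increase Euclidean distances between marginal values.

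\begin{lemma}\label{lem:gamma}
The map $\Gamma$ is positively homogeneous, takes ordered values, and satisfies $\Gamma(g,q)=\Gamma(g,q^\downarrow)$ and
\begin{equation}\label{eqn:lip}
|\Gamma(g,q)-\Gamma(g',q')|^2\le|g-g'|^2+|q-q'|^2.
\end{equation}
For ordered $g$ and $q$ we have $U(g,q,k)=U(g,q,0)+\Gamma(g,q)^{[k]}$.
\end{lemma}
\begin{proof}
By the rearrangement inequality, $|y^\downarrow-z^\downarrow|\le|y-z|$ for any vectors $y,z$. Deleting coordinates does not increase distances either, which gives \eqref{eqn:lip}.

The quantity $G(g,k-l)-G(g,-b)$ is the sum of the $k+b-l$ largest coordinates of $g$, and $q^{[l]}$ is the sum of the $l$ largest coordinates of $q$. Hence $U(g,q,k)-G(g,-b)$ is the sum of the $k+b$ largest entries of the joint list. This proves the last formula. The remaining claims are clear.
\end{proof}

In particular, $F$ is non-expansive on $\ha$ and $Fq$ is ordered.

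\begin{lemma}\label{lem:energy}
For $q,q'\in\ha$ let $u=q-q'$ and $D=u(X_0)-\beta_0\big(\Gamma(g_1,q(X_1))-\Gamma(g_1,q'(X_1))\big)$. Then
\[
\|Rq-Rq'\|^2\le\ee|D|^2\le2\langle u,Rq-Rq'\rangle.
\]
\end{lemma}
\begin{proof}
We have $\ee\{D|X_0\}=(Rq-Rq')(X_0)$, which gives the first inequality. By \eqref{eqn:lip}, $|u(X_0)-D|^2\le|u(X_1)|^2$. Take expectations and use stationarity to obtain the second one.
\end{proof}

An equilibrium $\Phi\theta$ solves exactly the Bellman equation in which the running reward is perturbed by $R(\Phi\theta)$. The next lemma bounds this perturbation independently of the interest rate.

\begin{lemma}\label{lem:backward}
If $q^*\in\ha$ satisfies $q^*=Fq^*$, then $\|R(\Phi\theta)\|\le2\dist(q^*,\vv)$ for every $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Put $e=R(\Phi\theta)$ and take $v\in\vv$. Since $Rq^*=0$ and $e\perp\vv$, Lemma \ref{lem:energy} yields
\[
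\|e\|^2\le2\langle\Phi\theta-q^*,e\rangle=2\langle v-q^*,e\rangle\le2\|v-q^*\|\,\|e\|.\qedhere
\]
\end{proof}

\section{Convergence of the algorithm}\label{sec:conv}

In this section $\gamma_n=a/(n+n_0)$. Let $h(\theta)=\ee H_0(\theta)$. Then $\zeta\cdot h(\theta)=-\langle\Phi\zeta,R(\Phi\theta)\rangle$, so $\Theta$ is the set of zeros of $h$. The variables
\[
L_n=1+|\Phi_n|^2+|\Phi_{n+1}|^2+|f_n|^2+|g_{n+1}|^2
\]
are stationary and integrable, and by \eqref{eqn:lip}
\begin{equation}\label{eqn:H}
|H_n(\theta)|\le2L_n(1+|\theta|),\qquad|H_n(\theta)-H_n(\theta')|\le2L_n|\theta-\theta'|.
\end{equation}

\subsection{Drift at infinity}

The first lemma concerns the directions in which there is no contraction. It shows that the running reward provides a restoring force in these directions.

\begin{lemma}\label{lem:neutral}
Assume (W). If $q\in\ha$ is non-zero and $q(X_0)=\beta_0\Gamma(0,q(X_1))$ a.s., then $\ee\{f_0\cdot q(X_0)\}<0$.
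\end{lemma}
\begin{proof}
We have $|q(X_0)|=\beta_0|\Gamma(0,q(X_1))|\le|q(X_1)|$. By \eqref{eqn:erg}, $|q|$ is a positive constant. Hence $\beta_0=1$ a.s., and all entries deleted in the formation of $\Gamma(0,q)$ are zero.

The smallest entry is always deleted, so $q\ge0$. If $b\ge1$, the largest entry is deleted too, and then $q=0$. Thus $b=0$, and (W) gives $\ee f_0^i\le\ee f_0^1<0$ for all $i$.

The function $q$ is ordered, because it is a value of $\Gamma$. Being also non-negative, it satisfies $\Gamma(0,q)=q$. So $q(X_0)=q(X_1)$, and by \eqref{eqn:erg} $q$ is a constant non-zero vector with non-negative coordinates. The claim follows.
\end{proof}

For a constant $\Lambda>0$ define
\[
\psi_n(\theta)=f_n\cdot\Phi_n\theta-\Lambda\big|\beta_n\Gamma(0,\Phi_{n+1}\theta)-\Phi_n\theta\big|,\qquad\bar\psi(\theta)=\ee\psi_0(\theta).
\]
The function $\psi_n$ is positively homogeneous and Lipschitz with constant $(1+\Lambda)L_n$.

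\begin{lemma}\label{lem:drift}
For all $n$ and $\theta$,
\begin{equation}\label{eqn:drift}
2\theta\cdot H_n(\theta)\le|\Phi_{n+1}\theta|^2-|\Phi_n\theta|^2+2\psi_n(\theta)+(\Lambda+|g_{n+1}|)^2.
\end{equation}
Under (W) there are $\Lambda,c>0$ such that $\bar\psi(\theta)\le-c|\theta|$ for all $\theta$.
\end{lemma}
\begin{proof}
Let $y=\beta_n\Gamma(g_{n+1},\Phi_{n+1}\theta)-\Phi_n\theta$, so that $\theta\cdot H_n(\theta)=\Phi_n\theta\cdot(f_n+y)$. By \eqref{eqn:lip},
\[
2\Phi_n\theta\cdot y=|y+\Phi_n\theta|^2-|\Phi_n\theta|^2-|y|^2\le|\Phi_{n+1}\theta|^2+|g_{n+1}|^2-|\Phi_n\theta|^2-|y|^2.
\]
Moreover, $|y|^2\ge2\Lambda|y|-\Lambda^2$ and $|y|\ge|\beta_n\Gamma(0,\Phi_{n+1}\theta)-\Phi_n\theta|-|g_{n+1}|$. This gives \eqref{eqn:drift}.

The sets $\{\bar\psi<0\}$ are open and increase with $\Lambda$. By (A3) and Lemma \ref{lem:neutral} their union contains the unit sphere. By compactness one of them contains it, and homogeneity completes the proof.
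\end{proof}

\subsection{Averaging along the trajectory}

Fix $\Lambda$. For $t\in(0,1)$ put $m_0=1$, $m_{j+1}=\lceil e^{t/a}m_j\rceil$, $I_j=\{m_j,\dots,m_{j+1}-1\}$ and $\vartheta_j=\theta_{m_j}$. Below, $C$ denotes deterministic constants which do not depend on $t$.

\begin{lemma}\label{lem:aver}
Almost surely $\sum_n\gamma_n^2L_n^2<\infty$ and, for every $\theta_0$, every rational $t\in(0,1)$ and all sufficiently large $j$:
\begin{itemize}
\item[a)] $\sum_{n\in I_j}\gamma_nL_n\le Ct$, and $|\theta_n-\vartheta_j|\le Ct(1+|\vartheta_j|)$ for $m_j\le n\le m_{j+1}$;
\item[b)] $\sum_{n\in I_j}\gamma_n\psi_n(\theta_n)\le t\bar\psi(\vartheta_j)+Ct^2(1+|\vartheta_j|)$;
\item[c)] if $(\theta_n)$ is bounded, then $|\vartheta_{j+1}-\vartheta_j-th(\vartheta_j)|\le Ct^2(1+|\vartheta_j|)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\sum_{n\ge1}\prob\{L_n>n\}<\infty$ and $\sum_{n\ge1}n^{-2}\ee\{L_n^2\ind{L_n\le n}\}\le2\ee L_0$. The first claim follows from the Borel--Cantelli lemma.

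Let $Z_n$ be a fixed integrable function of $(X_n,X_{n+1})$. Birkhoff's theorem gives $\sum_{i<n}(Z_i-\ee Z_0)=o(n)$. Since $\sum_{n\in I_j}\gamma_n\to t$, summation by parts yields
\begin{equation}\label{eqn:block}
\sum_{n\in I_j}\gamma_nZ_n\to t\,\ee Z_0\qquad\text{a.s.}
\end{equation}
For $Z_n=L_n$ this is the first part of a). By \eqref{eqn:H} and induction, for $m_j\le n\le m_{j+1}$,
\[
1+|\vartheta_j|+\sum_{m_j\le i<n}|\theta_{i+1}-\theta_i|\le(1+|\vartheta_j|)\prod_{m_j\le i<n}(1+2\gamma_iL_i)\le(1+|\vartheta_j|)e^{2Ct}.
\]
This gives the second part.

Let $\chi_n$ stand for $\psi_n$ or $H_n$. Apply \eqref{eqn:block} to $\chi_n(\theta)$ for all $\theta$ with rational coordinates. By a), the functions $\sum_{n\in I_j}\gamma_n\chi_n(\cdot)$ are Lipschitz uniformly in $j$, so they converge to $t\,\ee\chi_0(\cdot)$ uniformly on balls. For large $j$ the error at $\vartheta_j$ is therefore at most $t^2(1+|\vartheta_j|)$. For $\psi$ this follows from homogeneity, and for $H$ from the boundedness assumed in c). Finally, by a), replacing $\chi_n(\vartheta_j)$ with $\chi_n(\theta_n)$ changes the sum by at most $Ct^2(1+|\vartheta_j|)$.
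\end{proof}

\subsection{Dichotomy}

\begin{thm}\label{thm:conv}
Under (W) the set $\Theta$ is non-empty and compact, and almost surely $\dist(\theta_n,\Theta)\to0$ for every $\theta_0$. In the stopping case, and whenever $\prob\{\beta_0<1\}>0$, the set $\Theta$ has one element.
\end{thm}
\begin{proof}
\emph{Existence.} Take $\Lambda$ and $c$ from Lemma \ref{lem:drift}. The expectation of \eqref{eqn:drift} reads $\theta\cdot h(\theta)\le-c|\theta|+C$. So the continuous field $h$ points inwards on all large spheres. By Brouwer's theorem it has a zero, and its zeros form a compact set.

\emph{Boundedness.} We work on the event of Lemma \ref{lem:aver}. Put
\[
W_n=1+|\theta_n|^2-\gamma_n|\Phi_n\theta_n|^2.
\]
Since $\gamma_nL_n\to0$, for large $n$ we have $\frac12(1+|\theta_n|^2)\le W_n\le1+|\theta_n|^2$. Inequality \eqref{eqn:drift} gives
\[
W_{n+1}-W_n\le2\gamma_n\psi_n(\theta_n)+C\gamma_nL_n+\gamma_n^2|H_n(\theta_n)|^2+\gamma_n|\Phi_{n+1}\theta_n|^2-\gamma_{n+1}|\Phi_{n+1}\theta_{n+1}|^2.
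\]
Now $|\Phi_{n+1}\theta_{n+1}|^2\ge|\Phi_{n+1}\theta_n|^2-2\gamma_nL_n|\theta_n||H_n(\theta_n)|$ and $0\le\gamma_n-\gamma_{n+1}\le\gamma_n^2/a$. By \eqref{eqn:H}, the last three terms add up to at most $C\gamma_n^2L_n^2(1+|\theta_n|^2)$. Sum over $n\in I_j$ and use a) and b) of Lemma \ref{lem:aver}. For large $j$,
\[
W_{m_{j+1}}\le(1+\eta_j)W_{m_j}-(2c-Ct)\,t|\vartheta_j|+Ct,\qquad\eta_j=C\sum_{n\in I_j}\gamma_n^2L_n^2.
\]
Fix $t$ with $Ct\le c$. If $|\vartheta_j|\ge C/c$, then $W_{m_{j+1}}\le(1+\eta_j)W_{m_j}$. Otherwise $W_{m_{j+1}}\le(1+\eta_j)C'$ for a constant $C'$. As $\sum_j\eta_j<\infty$, the sequence $(W_{m_j})$ is bounded. By a), so is $(\theta_n)$.

\emph{Convergence.} Let $\rho$ bound the norms of all iterates and equilibria. By Lemma \ref{lem:energy}, for $\hat\theta\in\Theta$,
\[
(\theta-\hat\theta)\cdot h(\theta)\le-\tfrac12\|R(\Phi\theta)-R(\Phi\hat\theta)\|^2.
\]
The right-hand side vanishes only if $\theta\in\Theta$. Given $\eta>0$, compactness provides $\kappa>0$ such that it is at most $-\kappa$ whenever $|\theta|\le\rho$ and $\dist(\theta,\Theta)^2\ge\eta$.

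Put $\Delta_j=\dist(\vartheta_j,\Theta)^2$ and let $\hat\theta$ be a point of $\Theta$ nearest to $\vartheta_j$. By Lemma \ref{lem:aver} c), for large $j$,
\[
\Delta_{j+1}\le\Delta_j+2t(\vartheta_j-\hat\theta)\cdot h(\vartheta_j)+C_\rho t^2,
\]
where $C_\rho$ does not depend on $t$. Take $t<\kappa/C_\rho$. Then $\Delta_j$ decreases by at least $\kappa t$ when $\Delta_j\ge\eta$, and it never increases by more than $C_\rho t^2$. Hence $\limsup_j\Delta_j\le\eta+C_\rho t^2$. Use a) for the iterates inside the blocks, and let $t\to0$ and then $\eta\to0$.

\emph{Uniqueness.} Let $q\ne q'$ be the elements of $\vv$ given by two equilibria, and let $u=q-q'$. In Lemma \ref{lem:energy} we then have $D=0$, so $|u(X_0)|\le\beta_0|u(X_1)|$. By \eqref{eqn:erg}, $|u|$ is a positive constant and $\beta_0=1$ a.s.

In the stopping case we also get $|\max(g,q)-\max(g,q')|=|q-q'|$, which forces $q,q'\ge g$. Then $D=0$ reads $u(X_0)=u(X_1)$, so $\vv$ contains the constants. Hence $0=\langle Rq,1\rangle=-\ee f_0$, which contradicts (W).
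\end{proof}

\begin{remark}\label{rem:everyx}
The proof uses only countably many ergodic averages and the convergence of $\sum_n L_n^2/(n+1)^2$. These properties of a trajectory are shift invariant. If the law of $X_n$ under $\prob^x$ converges to $\mu$ in total variation, as is assumed in \cite{PS14}, the algorithm therefore converges $\prob^x$-a.s.\ as well.
\end{remark}

\begin{thm}\label{thm:nec}
Suppose that (W) fails and that $\vv$ contains $\iota=(1,0,\dots,0)$. If $\ee f_0^1>0$, then $\Theta$ is empty and $(\theta_n)$ is a.s.\ unbounded. If $\ee f_0^1=0$, then $\Theta$ is empty or contains a half-line.
\end{thm}
\begin{proof}
Write $\iota=\Phi\zeta$ and $q=\Phi\theta$. As $b=0$, the first coordinate $\Gamma^1(g,q)$ is the largest entry of the list. As $\beta_0=1$ a.s.,
\[
\zeta\cdot h(\theta)=\ee f_0^1+\mu\big(\Gamma^1(g,q)-q^1\big)\ge\ee f_0^1.
\]
If $\ee f_0^1>0$, there is no equilibrium. If moreover $(\theta_n)$ were bounded, Lemma \ref{lem:aver} c) with a small $t$ would give $\zeta\cdot\vartheta_j\to\infty$, a contradiction.

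If $\ee f_0^1=0$ and $\theta\in\Theta$, then $q^1$ is a.e.\ the largest entry of the list. So $\Gamma(g,q+c\iota)=\Gamma(g,q)+c\iota$ and $R(q+c\iota)=Rq$ for all $c\ge0$.
\end{proof}

\section{Performance of greedy strategies}\label{sec:greedy}

Let $\ee_n$ denote conditional expectation given $X_0,\dots,X_n$. For an adapted square-integrable sequence $(q_n)$ in $\er^K$ put
\begin{equation}\label{eqn:en}
e_n=q_n^\downarrow-\ee_n\{f_n+\beta_n\Gamma(g_{n+1},q_{n+1})\},\qquad v_n(k)=\Gamma(g_n,q_n)^{[k]}.
\end{equation}
The conditional expectation is an ordered vector, so $|e_n|$ does not decrease when $q_n^\downarrow$ is replaced with $q_n$. In particular, if $q_n=\Phi_n\theta$, then $e_n=e(X_n)$ for a function $e$ with $\|e\|\le\|R(\Phi\theta)\|$.

\begin{lemma}\label{lem:verif}
For every strategy and every $N$,
\[
\ee_0\Big\{\sum_{n<N}B_n\big(Y_n+e_n^{[l_n]}\big)+B_Nv_N(k_N)\Big\}\le v_0(k_0)+\ee_0\Big\{\sum_{n<N}B_nU(g_n,q_n^\downarrow,0)\Big\}.
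\]
Equality holds if $l_n$ is greedy for $q_n$ for all $n<N$. When $b=0$, the last sum is zero.
\end{lemma}
\begin{proof}
By \eqref{eqn:en} and Lemma \ref{lem:gamma},
\[
\ee_n\{Y_n+\beta_nv_{n+1}(l_n)\}+e_n^{[l_n]}=G(g_n,k_n-l_n)+(q_n^\downarrow)^{[l_n]}\le v_n(k_n)+U(g_n,q_n^\downarrow,0),
\]
with equality for a greedy level. Multiply by $B_n$, take expectations and sum.
\end{proof}

\subsection{Average reward}

\begin{lemma}\label{lem:q_storage}
If $b\ge1$, then $F$ has a fixed point $q^*\in\ha$.
\end{lemma}
\begin{proof}
Let $F_0$ be the operator $F$ with $f=0$ and $g=0$. Suppose that $q^i\le0$ for $i>m$, where $1\le m\le K$. The list which defines $\Gamma(0,q)$ then has at most $m$ positive entries, and its largest entry is deleted. So $(F_0q)^i\le0$ for $i>m-1$. Thus $F_0^Kq\le0$ for every $q$. Symmetrically, $s\ge1$ gives $F_0^Kq\ge0$.

Since $\|Fq-F_0q'\|\le\|f_0\|+\|g\|+\|q-q'\|$, we obtain $\|F^Kq\|\le K(\|f_0\|+\|g\|)$ for every $q$. A non-expansive map of a Hilbert space with a bounded orbit has a fixed point \cite{BP}.
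\end{proof}

\begin{thm}\label{thm:average}
Let $\beta\equiv1$ and $\theta\in\er^p$. Let $\hat Y_n$ be the rewards of the greedy strategy for $\theta$, and $Y_n$ those of any strategy with the same initial stock. Then
\[
\frac1N\,\ee\Big\{\sum_{n<N}(Y_n-\hat Y_n)\Big\}\le\sqrt K\Big(\|R(\Phi\theta)\|+\frac{\|g\|+\|\Phi\theta\|}{N}\Big).
\]
\end{thm}
\begin{proof}
The right-hand side in Lemma \ref{lem:verif} does not depend on the strategy. Also $|y^{[l]}-y^{[l']}|\le\sqrt K|y|$ for all $y\in\er^K$ and all $l,l'$. Hence, for any sequence $(q_n)$ and the strategy which is greedy for it,
\begin{equation}\label{eqn:regret}
\ee\Big\{\sum_{n<N}(Y_n-\hat Y_n)\Big\}\le\sqrt K\Big(\sum_{n<N}\|e_n\|+\|g\|+\|q_N\|\Big).
\end{equation}
Take $q_n=\Phi_n\theta$.
\end{proof}

\subsection{Total reward}\label{subsec:total}

In this subsection $b=0$ and (W) holds. Statements about an initial state $x$ are meant for $\mu$-almost every $x$. The residual is small only on average under $\mu$, and a stopping rule may linger where it is large. The following classical lemma controls this effect for all stopping rules at once.

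\begin{lemma}\label{lem:hopf}
For $Z\in L^1(\mu)$ let $u^Z(x)=\sup_\tau\ee^x\{\sum_{n<\tau}B_nZ(X_n)\}$, the supremum being over bounded stopping times.
\begin{itemize}
\item[a)] If $\mu(Z)<0$, then $u^Z<\infty$ a.e.
\item[b)] Let $Z\ge0$ and $\lambda>0$. Outside a set of measure at most $\min\big(\mu(Z)/\lambda,\ \mu(Z^2)/\lambda^2\big)$, every stopping time $\tau$ satisfies
\[
\ee^x\Big\{\sum_{n<\tau}B_nZ(X_n)\Big\}\le\lambda\,\ee^x\Big\{\sum_{n<\tau}B_n\Big\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
The values with horizon $N$ satisfy $u_0=0$ and $u_{N+1}(x)=\big(Z(x)+\ee^x\{\beta_0u_N(X_1)\}\big)^+$, and they increase to $u^Z$. By invariance of $\mu$,
\[
\int_{\{u_{N+1}>0\}}Z\,d\mu\ge\mu(u_{N+1})-\mu(u_N)\ge0.
\]
Hence $\int_{\{u^Z>0\}}Z\,d\mu\ge0$.

If $\mu(Z)<0$, it follows that $u^Z=0$ on a set of positive measure. The limit of the recursion shows that $u^Z(X_0)<\infty$ implies $u^Z(X_1)<\infty$ a.s. Applying \eqref{eqn:erg} to the indicator of $\{u^Z<\infty\}$ gives a).

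For b), the set $A=\{u^{Z-\lambda}>0\}$ satisfies $\lambda\mu(A)\le\int_AZ\,d\mu$, which yields both bounds on its measure. Outside $A$ the inequality holds for bounded stopping times, and for all others by monotone convergence.
\end{proof}

We record some consequences. For a given non-negative $Z\in L^1(\mu)$ and almost every $x$, the inequality in b) holds with some finite $\lambda=C(x)$. Taking $Z(x)=\ee^x\{|f_0|_1+|g_1|_1\}$ shows that $J(\pi)$ converges absolutely for every admissible $\pi$.

Next, for a non-negative $Z\in L^1(\mu)$ and a strategy $\pi$ put
\[
z_N=\ee^x\{\ind{\tau\ge N}B_NZ(X_N)\},\qquad t_N=\ee^x\Big\{\sum_{n<\tau\wedge N}B_n\Big\}\le N.
\]
Part b), applied to the function $x\mapsto\ee^xZ(X_1)$, gives $z_1+\dots+z_N\le C(x)t_N$. Therefore
\begin{equation}\label{eqn:tail}
\liminf_{N\to\infty}z_N<\infty\ \text{ for every strategy,}\qquad z_N\to0\ \text{ for admissible strategies.}
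\end{equation}
Let $\pi^N$ follow $\pi$ before time $N$ and then sell one unit per period. Its expected reward from time $N$ on is bounded in absolute value by $z_N$, computed for
\[
Z_1(x)=\ee^x\Big\{\sum_{n<K}(|f_n|_1+|g_n|_1)\Big\}.
\]
Thus $J(\pi^N)\to J(\pi)$ for admissible $\pi$, while $T(\pi^N)\ge t_N$. So for $\delta\ge0$ the supremum defining $w_\delta$ may be restricted to strategies with bounded $\tau$.

\begin{lemma}\label{lem:q_total}
For $0\le\delta<\delta_0$ the function $w_\delta$ is finite a.e. If the functions $w(\cdot,k)$ are square-integrable, then
\[
q^{*i}(x)=\ee^x\big\{f_0^i+\beta_0\big(w(X_1,i)-w(X_1,i-1)\big)\big\},\qquad i=1,\dots,K,
\]
is a fixed point of $F$, and $w(\cdot,k)=\Gamma(g,q^*)^{[k]}$.
\end{lemma}
\begin{proof}
Take a strategy with bounded $\tau$. The $i$-th unit is sold at a stopping time $\sigma=\inf\{n:l_n<i\}$. It earns at most $f_n^1$ in period $n$ and fetches at most $g^1_\sigma$. For $c\ge0$,
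\[
B_\sigma g_\sigma^1\le c+(g_0^1-c)^++\sum_{n<\sigma}B_n(g^1_{n+1}-c)^+,\qquad\sum_{n<\sigma}B_n(1-\beta_n)\le1.
\]
Consequently $w_\delta\le K\big(2c+(g^1-c)^++u^Z\big)$, where
\[
Z(x)=\ee^x\{f_0^1+\delta+(g_1^1-c)^+-c(1-\beta_0)\}.
\]
As $\delta<\delta_0$, we have $\mu(Z)<0$ for large $c$, and Lemma \ref{lem:hopf} a) applies. Selling one unit per period gives $w_\delta\ge-Z_1$.

Let $w^N$ be the value over strategies with $\tau\le N$, equal to $-\infty$ if there are none. Then $w^0(x,k)=G(g(x),k)$ for $k\le s$, and backward induction gives
\[
w^{N+1}(x,k)=\max_l\Big(G(g(x),k-l)+\ee^x\big\{f_0^{[l]}+\beta_0w^N(X_1,l)\big\}\Big).
\]
Sums, expectations and sup-convolutions preserve concavity, so $w^N(x,\cdot)$ is concave. These functions increase to $w$ and are integrable for $N\ge K$. By monotone convergence, $w$ is concave in $k$ and satisfies the same equation. Hence $q^*$ is ordered and $w(\cdot,k)=U(g,q^*,k)=\Gamma(g,q^*)^{[k]}$. Substituting this into the definition of $q^*$ gives $q^*=Fq^*$.
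\end{proof}

The next lemma is where the subsidised value takes over the role of the discount factor. As in \cite{PS14}, it shows that a nearly optimal strategy cannot last long.

\begin{lemma}\label{lem:selfbound}
Fix $x$ and $k$ with $w_\delta(x,k)<\infty$, and let $0<2\lambda\le\delta$. Suppose that a number $v$ and an admissible strategy $\hat\pi$ satisfy
\begin{equation}\label{eqn:sandwich}
J(\hat\pi)\ge v-\lambda T(\hat\pi),\qquad J(\pi)\le v+\lambda T(\pi)\quad\text{for all $\pi$ with bounded $\tau$.}
\end{equation}
Then $w-J(\hat\pi)\le4\lambda M_\delta$, \ $T(\hat\pi)\le3M_\delta$ \ and \ $|v-w|\le\lambda M_\delta$ at $(x,k)$.
\end{lemma}
\begin{proof}
By the definition of $w_\delta$, every admissible $\pi$ satisfies
\[
T(\pi)\le M_\delta+\big(w-J(\pi)\big)/\delta.
\]
Letting $J(\pi)\to w$ in \eqref{eqn:sandwich}, we get $w\le v+\lambda M_\delta$. For $\ell=w-J(\hat\pi)$ it follows that
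\[
\ell\le\lambda M_\delta+\lambda T(\hat\pi)\le2\lambda M_\delta+\ell/2.
\]
So $\ell\le4\lambda M_\delta$ and $T(\hat\pi)\le3M_\delta$. Finally, $v\le w-\ell+\lambda(M_\delta+\ell/\delta)\le w+\lambda M_\delta$.
\end{proof}

\begin{thm}\label{thm:total}
Let $b=0$, assume (W), and let $0<2\lambda\le\delta<\delta_0$. Let $\hat\pi$ be the greedy strategy for some $\theta\in\er^p$. For every $k$ and all $x$ outside a set of measure at most $K\|R(\Phi\theta)\|^2/\lambda^2$, the strategy $\hat\pi$ is admissible and
\[
w-J(\hat\pi)\le4\lambda M_\delta,\qquad T(\hat\pi)\le3M_\delta,\qquad\big|\Gamma(g,\Phi\theta)^{[k]}-w\big|\le\lambda M_\delta.
\]
\end{thm}
\begin{proof}
Take $q_n=\Phi_n\theta$ in Lemma \ref{lem:verif} and put $v=v_0(k)$. We have $|e_n^{[l_n]}|\le\ind{n<\tau}|e(X_n)|_1$. Remove the exceptional set of Lemma \ref{lem:hopf} b) for $Z=|e|_1$; its measure is at most $K\|e\|^2/\lambda^2$. For the remaining $x$, Lemma \ref{lem:verif} with a large $N$ gives the second part of \eqref{eqn:sandwich}.

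For $\hat\pi$ the lemma holds with equality. With $z_N$ computed for $Z_1+|\Gamma(g,\Phi\theta)|_1$, this yields
\begin{equation}\label{eqn:trunc}
J(\hat\pi^N)\ge v-\lambda t_N-z_N.
\end{equation}
Since $J(\hat\pi^N)+\delta t_N\le w_\delta$, we obtain $(\delta-\lambda)t_N\le w_\delta-v+z_N$. By \eqref{eqn:tail}, the non-decreasing sequence $(t_N)$ is bounded. Thus $\hat\pi$ is admissible, and then $z_N\to0$. Passing to the limit in \eqref{eqn:trunc} gives the first part of \eqref{eqn:sandwich}. Lemma \ref{lem:selfbound} completes the proof.
\end{proof}

\begin{remark}
Theorems \ref{thm:average} and \ref{thm:total} hold for every $\theta$. By Theorem \ref{thm:conv} and Lemma \ref{lem:backward}, $\limsup_n\|R(\Phi\theta_n)\|\le2\ve$ a.s. So the guarantees apply asymptotically to the iterates themselves, although greedy strategies depend discontinuously on $\theta$.
\end{remark}

\section{Learning from finitely many observations}\label{sec:finite}

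Under (A1) alone, a finite trajectory may stay in a small part of the state space. We therefore assess decisions along the observed trajectory, while learning continues. The step size below depends only on the number of observations, and the iterates are not projected on a bounded set.

Assume $|\Phi(x)|\le1$ for all $x$. Fix $N\ge1$ and run \eqref{eqn:alg} with $\theta_0=0$ and $\gamma_n=\gamma=1/(6\sqrt N)$. Let $q^*\in\ha$ be a fixed point of $F$, let $\bar\theta\in\er^p$ be arbitrary, and put
\[
\bar\ve=\|\Phi\bar\theta-q^*\|,\qquad S=\|f_0\|+\|g\|+|\bar\theta|,\qquad\ve_N=\bar\ve+SN^{-1/4}.
\]
Let $q_n=\Phi_n\theta_n$ and define $e_n$, $v_n$ by \eqref{eqn:en}.

\begin{lemma}\label{lem:online}
We have $\frac1N\sum_{n<N}\|e_n\|^2\le(8\ve_N)^2$ and $\|\theta_N-\bar\theta\|\le3N^{1/4}\ve_N$.
\end{lemma}
\begin{proof}
Let $\tilde e_n$ be defined as $e_n$, with $q_n$ in place of $q_n^\downarrow$, so that $|e_n|\le|\tilde e_n|$. Put
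\[
y_n=\theta_n-\bar\theta,\qquad u_n=q_n-q^*(X_n),\qquad d_n=f_n+\beta_n\Gamma(g_{n+1},\Phi_{n+1}\theta_n)-q_n.
\]
Then $y_{n+1}=y_n+\gamma\Phi_n^Td_n$, \ $\|u_n-\Phi_ny_n\|=\bar\ve$ \ and \ $\|d_n\|\le2S+2\|y_n\|$.

From $q^*=Fq^*$ and \eqref{eqn:lip} we get $\|u_n-\tilde e_n\|\le\|u_{n+1}\|$, that is,
\[
-2\,\ee\{u_n\cdot\tilde e_n\}\le\|u_{n+1}\|^2-\|u_n\|^2-\|\tilde e_n\|^2.
\]
Again by \eqref{eqn:lip}, $|\ee_nd_n+\tilde e_n|\le\ee_n|\theta_{n+1}-\theta_n|\le\gamma\,\ee_n|d_n|$. Hence
\[
\|y_{n+1}\|^2-\|y_n\|^2\le-2\gamma\,\ee\{u_n\cdot\tilde e_n\}+2\gamma\bar\ve\|\tilde e_n\|+\gamma^2\big(2\|y_n\|\|d_n\|+\|d_n\|^2\big).
\]
For $A_n=\|y_n\|^2-\gamma\|u_n\|^2$ these two inequalities give
\[
A_{n+1}-A_n\le-\tfrac\gamma2\|\tilde e_n\|^2+2\gamma\bar\ve^2+\gamma^2\big(16S^2+17\|y_n\|^2\big).
\]
Moreover, $A_0\le S^2$ and $A_n\ge\frac12\|y_n\|^2-2\gamma\bar\ve^2$. Recall that $\gamma^2N=1/36$. Summing, we find that $Q_n=\frac12\|y_n\|^2+\frac\gamma2\sum_{m<n}\|\tilde e_m\|^2$ satisfies
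\[
Q_n\le A+\frac1N\sum_{m<n}Q_m\quad(n\le N),\qquad\text{where }A=\tfrac32S^2+4\gamma N\bar\ve^2.
\]
So $Q_N\le(1+1/N)^NA\le3A$. This gives $\frac1N\sum_{n<N}\|\tilde e_n\|^2\le24\bar\ve^2+54S^2/\sqrt N$ and $\|y_N\|^2\le9S^2+4\sqrt N\bar\ve^2$.
\end{proof}

In the stopping case, a project started at time $m<N$ is sold at
\[
\tau_m=\inf\{n\ge m:\ g_n\ge\Phi_n\theta_n\}\wedge N,
\]
and its value is $J_m=B_m^{-1}\ee_m\{\sum_{m\le n<\tau_m}B_nf_n+B_{\tau_m}g_{\tau_m}\}$.

\begin{thm}\label{thm:finite}
In the setting of this section the following hold.
\begin{itemize}
\item[a)] Let $\beta\equiv1$, and let $\hat Y_n$ be the rewards of the strategy which is greedy for $\Phi_n\theta_n$ at time $n$. For every strategy with the same initial stock,
\[
\frac1N\,\ee\Big\{\sum_{n<N}(Y_n-\hat Y_n)\Big\}\le12\sqrt K\,\ve_N.
\]
\item[b)] In the stopping case, assume (W) and $w\in L^2(\mu)$, and take $q^*$ from Lemma \ref{lem:q_total}. For $0<2\lambda\le\delta<\delta_0$,
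\[
\frac1N\sum_{m<N}\prob\big\{w(X_m)-J_m>4\lambda M_\delta(X_m)\big\}\le\Big(\frac{16\,\ve_N}{\lambda}\Big)^2.
\]
\end{itemize}
\end{thm}
\begin{proof}
By Lemma \ref{lem:online}, both $\|g\|+\|q_N\|$ and $\|q_N-q^*(X_N)\|$ are at most $4N^{1/4}\ve_N$. Part a) now follows from \eqref{eqn:regret}.

For b), we charge the effect of the deadline to the last period. Put
\[
r_n=|e_n|+\ind{n=N-1}\ee_{N-1}\big\{|q_N-g_N|+|q_N-q^*(X_N)|\big\},\qquad n<N.
\]
Then $\frac1N\sum_{n<N}\|r_n\|^2\le(16\ve_N)^2$. Define $\xi_N=0$ and $\xi_n=(r_n-\lambda+\ee_n\{\beta_n\xi_{n+1}\})^+$. As in Lemma \ref{lem:hopf},
\[
\sum_{n<N}\ee\{\ind{\xi_n>0}(r_n-\lambda)\}\ge\sum_{n<N}(\ee\xi_n-\ee\xi_{n+1})=\ee\xi_0\ge0.
\]
The Cauchy--Schwarz inequality gives $\frac1N\sum_{m<N}\prob\{\xi_m>0\}\le(16\ve_N/\lambda)^2$.

Condition on $X_0,\dots,X_m$ with $\xi_m=0$. The future of the chain has law $\prob^{X_m}$. By backward induction, every stopping time $\tau\ge m$ satisfies
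\begin{equation}\label{eqn:online_max}
\ee_m\Big\{\sum_{m\le n<\tau\wedge N}B_n(r_n-\lambda)\Big\}\le0.
\end{equation}
Apply Lemma \ref{lem:verif} from time $m$ to time $N$. There, a project still held at time $N$ is valued at $v_N(1)=\max(g_N,q_N)$. The rule $\tau_m$ receives instead $g_N\ge v_N(1)-|q_N-g_N|$. Any bounded stopping time receives, in conditional expectation, at most
\[
w(X_N)=\max(g_N,q^*(X_N))\le v_N(1)+|q_N-q^*(X_N)|.
\]
The event $\{\tau\ge N\}$ is known at time $N-1$ and $B_N\le B_{N-1}$, so both corrections are covered by $r_{N-1}$. Thus \eqref{eqn:online_max} gives \eqref{eqn:sandwich} at $x=X_m$, for the rule $\tau_m$ and $v=v_m(1)$. Lemma \ref{lem:selfbound} yields $w(X_m)-J_m\le4\lambda M_\delta(X_m)$ on $\{\xi_m=0\}$.
\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Example 1.} Consider the setting of \cite{PS14}: a Feller process $(X_t)$ whose transition probabilities converge to $\mu$ in total variation, bounded rewards $f,g$ and a bounded interest rate $r\ge0$. Allow stopping at integer times only, and put
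\[
\beta_n=e^{-\int_n^{n+1}r(X_u)du},\qquad f_n=\int_n^{n+1}e^{-\int_n^tr(X_u)du}f(X_t)\,dt.
\]
The chain $(X_n,f_{n-1},\beta_{n-1})$ satisfies (A1) and (A2). Condition (W) says that $\mu(r)>0$ or $\mu(f)<0$. Under this condition Q-learning converges from every initial state, by Remark \ref{rem:everyx}. No assumption on the speed of convergence or on large deviations is needed.

For $r\equiv0$, let $\Psi(x)=\sup_\tau\ee^x\{\int_0^\tau(f(X_t)+\delta)dt\}$, the supremum being over bounded stopping times. This is the function in assumption (B1) of \cite{PS14}. Then $M_\delta\le(\Psi+2\|g\|_\infty)/\delta$, which does not exceed the bound on the expected optimal stopping time obtained there. The value $w$ is square-integrable whenever $\Psi$ is. Our bounds compare stopping rules on the time grid; we do not estimate the discretisation error.

\medskip
\textbf{Example 2.} This example shows that the error bounds have the right order. Consider the stopping case with $\beta\equiv1$ and $g\equiv0$, for the rotation $x\mapsto x+1$ of $\{0,\dots,n-1\}$. Take $1\le L<n$ and $\eta,A>0$. Put $I=\{0,\dots,L-1\}$ and $c=\eta^2(L+1)/(A(n-L))$. Define one basis function and the running reward by
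\[
\Phi(x)=\begin{cases}\eta,&x\in I,\\-A,&x\notin I,\end{cases}
\qquad
f(x)=\begin{cases}-\eta,&x\in I,\\-A-c-\Phi(x+1)^+,&x\notin I.\end{cases}
\]
As $f<0$, we have $w=0$ and $q^*=f$. The residual $R\Phi$ equals $\eta$ for $x<L-1$, equals $2\eta$ at $L-1$, and equals $c$ outside $I$. So it is orthogonal to $\Phi$, and $\theta_n\to1$. Starting from $x\in I$, the greedy rule loses $\eta(L-x)$.
\begin{itemize}
\item Take $L=n-1$, $A=n$ and $\eta<1$. Then $c=\eta^2$, $\ve\le\|\Phi-f\|\le2\eta$, $\delta_0>1$ and $M_1(x)=(1-\eta)(n-1-x)$. The loss is at least $\frac12\ve M_1(x)$ at every state, for arbitrarily long horizons and arbitrarily small $\ve$.
\item With the same data, allow purchases at the price $0$. Then $\Gamma\equiv0$ and $q^*=f$, and the equilibrium is $\langle f,\Phi\rangle/\|\Phi\|^2>0$. The greedy strategy holds the unit on $I$ and loses $\eta(n-1)/n\ge\ve/4$ per period. So Theorem \ref{thm:main} ii) is sharp up to a constant for $K=1$.
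\item Return to stopping, with $\eta=A=1$ and $n\ge3L$. Then $\delta_0>1$, $M_1\equiv0$ and $\ve^2\le10L/n$. The loss is positive on $I$, and $\mu(I)\ge\ve^2/10$. Its mean $L(L+1)/(2n)$ tends to infinity when $L\to\infty$ with $L/n$ fixed. So the exceptional set in Theorem \ref{thm:main} iii) is necessary, and the mean loss cannot be bounded in terms of $\ve$, $\delta$ and $M_\delta$.
\end{itemize}

\medskip
\textbf{Example 3.} Negative interest rates cannot be included in Theorem \ref{thm:main} i). Take a single state with $f=-1$, $g=0$, $\Phi=1$ and $\beta>1$. Immediate stopping is optimal. However, the recursion $\theta_{n+1}=\theta_n+\gamma_n(\beta\theta_n^+-\theta_n-1)$ tends to infinity whenever $\theta_0>1/(\beta-1)$.

\end{document}
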